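# Contested Logistics: A Menger Theorem for Delivery Tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck leaves a depot to supply many demand nodes on an undirected map, and is destroyed at the first edge that an adversary has interdicted. Let $C(e)$ be the cost of interdicting edge $e$, and let $\lambda$ be the cost of the cheapest cut between the depot and a demand node. We prove that there is a random tour that crosses each edge $e$ before reaching each demand node with probability at most $C(e)/\lambda$. The constant $\lambda$ is optimal on every map, and the distribution can be computed exactly in deterministic polynomial time. In a Contested Logistics game with one depot, one truck able to carry the supply, and a horizon allowing quadratically many crossings, this single strategy keeps a fraction $1-B/\lambda$ of the uncontested utility against every budget $B$. With unit costs, it is an exact equilibrium strategy for all budgets at once if one minimum cut separates the depot from all the demand, or if the adversary also chooses the demand node. The proof rests on an identity for random walks started from the resistance curvature of an electrical network.

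**Keywords:** Logistics · Game theory · Equilibrium computation · Random walks

## 1 Introduction

A supply vehicle usually serves many places, and losing it cancels all of its remaining deliveries. The Contested Logistics (CL) games of Černý et al. [9] capture this risk. The logistics player *Blue* routes vehicles, while the interdiction player *Red* secretly cuts roads within a budget. Černý et al. show that equilibria are NP-hard to find, and compute them with a double oracle method. Their experiments suggest that plans which only minimize overlap are exploitable, and that overestimating Red's budget costs little.

When there is one destination and no binding deadline, the solution is classical. With unit costs, Menger's theorem gives $\lambda$ edge-disjoint routes. A random one survives $B$ cuts with probability at least $1-B/\lambda$, which is optimal.

With many destinations, the delivery to $v$ depends on *every* road driven earlier, including all detours to other customers. Packing trees bounds the probability of using a road by $2/\lambda$, and this bound on usage is asymptotically tight. The resulting guarantee $1-2B/\lambda$ vanishes when Red can afford only half of a cut.

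We show that the factor of two disappears if the *order* of the deliveries is randomized correctly. One truck serving everybody can then match the worst-case guarantee of a separate truck for each customer. Our contributions are the following.

- We prove an exact min-max theorem for tours (Theorem 1). On every undirected map, with any costs and any set of demand nodes, some random tour crosses $e$ before reaching $v$ with probability at most $C(e)/\lambda$, for all $e$ and $v$ simultaneously.
- We compute this distribution exactly, as an explicit list of tours, in deterministic polynomial time.
- We apply it to CL games with two-way roads, one depot, one sufficiently large truck and a sufficiently long horizon (Theorem 2). The strategy needs no knowledge of Red's budget or of the quantities demanded. With unit costs it is optimal for every budget, provided that a minimum cut separates the depot from all demand, or that Red chooses the demand node.
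- We show that two natural strengthenings are false (Propositions 1 and 2). One cannot replace $\lambda$ by each node's own connectivity, and one cannot replace the distribution by $\lambda$ equally likely tours.

Short horizons, one-way roads and multiple supply sites are outside the scope of these results.

## 2 Related Work

**Logistics and Routing Models.** Our tours are the *expanding searches* of Alpern and Lidbetter [2], in the discrete form of [3]. Alpern and Lidbetter solve their search game on 2-edge-connected networks by mixing a search with its reverse. This is the closest precedent for our theorem, and corresponds to $\lambda=2$ with unit costs. For general $\lambda$, the best earlier bound that we know is the $2/\lambda$ given by tree packing [20, 22].

Itai and Rodeh [16] conjectured that a $\lambda$-edge-connected graph has $\lambda$ spanning trees whose root paths to each node are edge-disjoint. Hoyer and Thomas [15] proved the case $\lambda=4$. That problem charges a node only for its root path, whereas a tour charges it for the entire tree explored so far. The requirements already behave differently at $\lambda=3$ (Proposition 2).

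**Game-Theoretic Models.** Washburn and Wood [23] solve a game between one path and one inspector by a minimum cut. Jain et al. [17] treat several checkpoints and targets by strategy generation, with the evader travelling to one target. Bertsimas et al. [6] study randomized interdiction of flows, and their model motivates the loading recourse in [9]. In the first three models, no vehicle has to survive a sequence of deliveries.

**Random Spanning Trees.** We use splitting-off as in [18, 13], and fit conductances to a fractional spanning tree as in maximum-entropy rounding [4, 21]. The first-entrance tree of a random walk is due to Aldous [1] and Broder [7]. Resistance curvature was introduced by Devriendt and Lambiotte [11], and Devriendt [10] relates its nonnegativity to the spanning tree polytope. Our last step follows Carr and Vempala [8]. The new ingredient is Lemma 1, which controls the order in which the Aldous–Broder tree is discovered.

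## 3 Contested Logistics from a Depot

The map is a connected, loopless, undirected multigraph $G=(V,E)$ with $n$ nodes. A *depot* $r$ holds the entire supply of each package type. There is a nonempty set $D\subseteq V\setminus\{r\}$ of demand nodes, each with a warehouse.

Blue has one connector, the *truck*. It starts at $r$, may cross every edge in either direction, and can carry the whole supply. The horizon is at least $n^2$ times the largest travel time of an edge. We call such a CL game a *depot game*.

### 3.1 Blue's Strategy Space

Blue chooses a walk from $r$ that fits in the horizon. Our strategies use walks of the following form.

A *tour* is a sequence $\sigma=(e_1,\dots,e_k)$ of edges, each joining a node already reached to a new node. Initially only $r$ is reached, and at the end all of $D$ is reached. If $e_j$ reaches $v$, the *exposure* of $v$ is
$$E_v(\sigma)=\{e_1,\dots,e_j\}.$$

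To drive a tour, the truck moves to the start of $e_j$ inside the tree $\{e_1,\dots,e_{j-1}\}$ and then crosses $e_j$. The whole tour takes fewer than $n^2$ crossings, and later movement is irrelevant. The edges crossed up to the first arrival at $v$ are exactly $E_v(\sigma)$.

Conversely, the first-entrance edges of any walk from $r$ that covers $D$ form a tour. Its exposure of $v$ contains only edges that the walk crossed up to its first arrival at $v$.

### 3.2 Red's Strategy Space

Each edge has a positive integer cost $C(e)$, encoded in binary. Simultaneously with Blue, Red chooses $F\subseteq E$ with $C(F)\le B$. The truck is destroyed when it first attempts to cross an edge of $F$.

Write $\delta(X)$ for the set of edges with exactly one end in $X$, and put
$$\lambda(v)=\min\{C(\delta(X)) : v\in X\subseteq V\setminus\{r\}\},\qquad \lambda=\min_{v\in D}\lambda(v).$$
We say that the map has a *common bottleneck* if some cut of cost $\lambda$ separates $r$ from all of $D$. With unit costs this holds, for example, on every $\lambda$-regular $\lambda$-edge-connected map, and on a rectangular grid with the depot in a corner.

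### 3.3 Utilities

As in [9], Blue chooses the loads after seeing $F$ but cannot change the route. Thus Blue may divide the supply among the demand nodes that the truck reaches before it is destroyed. If $v$ receives $s_{v,p}$ units of package type $p$, Blue gets the Leontief utility
$$\sum_{v\in D}P(v)\min\Big\{U(v),\ \min_{p:\,d(v,p)>0}\frac{s_{v,p}}{d(v,p)}\Big\}.$$
Here $d(v,\cdot)\neq0$ is the demand, $P(v)\ge0$ is the payoff per unit, and $U(v)\ge0$ is the maximum number of units. The game is zero-sum, and we denote its value by $\operatorname{val}(B)$.

We also consider the *unknown-demand game*. In it, Red additionally chooses a node $v\in D$, and Blue gets $1$ if the truck reaches $v$ and $0$ otherwise.

## 4 Computing Solutions of Depot Games

**Theorem 1.** *For every undirected map $G$ with costs $C$, depot $r$ and demand nodes $D$, there is a distribution $\mu$ over tours such that*
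$$\Pr_{\sigma\sim\mu}[e\in E_v(\sigma)]\le \frac{C(e)}{\lambda}\qquad\text{for all }e\in E,\ v\in D. \tag{1}$$
*No distribution satisfies (1) with a larger number in place of $\lambda$. A rational $\mu$ supported on at most $|E||D|$ tours can be computed in deterministic polynomial time.*

We first derive the consequences for the game.

**Theorem 2.** *In a depot game, $\mu$ guarantees Blue at least $(1-B/\lambda)\operatorname{val}(0)$, for every budget $B$ and all supplies, demands and payoffs. If costs are unit and $B\in\{0,\dots,\lambda\}$, then:*

*(a) On a map with a common bottleneck, $\operatorname{val}(B)=(1-B/\lambda)\operatorname{val}(0)$.*

*(b) On every map, the unknown-demand game has value $1-B/\lambda$.*

*In both cases $\mu$ is an equilibrium strategy for Blue, and an equilibrium strategy for Red interdicts a uniformly random $B$-subset of a suitable minimum cut.*

*Proof.* Fix $F$ with $C(F)\le B$. By (1) and the union bound, each $v\in D$ is reached with probability at least $1-B/\lambda$. Fix an optimal division of the supply for the game without Red, and give each reached node its share. Linearity of expectation gives the guarantee.

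For the upper bound in (a), Red uses the common bottleneck. In (b), Red chooses $v$ with $\lambda(v)=\lambda$ and a minimum cut between $r$ and $v$. A walk that never crosses the cut earns nothing. For any other walk, the first cut edge that it tries to cross is interdicted with probability $B/\lambda$, and it then earns nothing. In all remaining cases it earns at most $\operatorname{val}(0)$ in (a), and at most $1$ in (b). ∎

In [9], Red interdicts the two directions of a road separately. If each direction costs $C(e)$, Theorem 2 is unchanged. Red is no stronger in that model, and the strategy above only needs the arcs leaving the depot's side of the cut.

The rest of this section proves Theorem 1. We turn the map into an electrical network whose random spanning tree uses each edge at twice the permitted rate. We then explore that tree so that each edge precedes each node exactly half of the time.

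### 4.1 An Identity for Random Walks

Let $N$ be a connected loopless multigraph with conductances $c_f>0$. Its random walk leaves $u$ along an incident edge $f$ with probability $c_f/c(u)$, where $c(u)=\sum_{f\ni u}c_f$. Write $\Pr_a$ for the law of the walk started at $a$, and $\tau_v\ge0$ for the hitting time of $v$. Let $A_v$ be the set of edges by which the walk enters a node for the first time, up to and including time $\tau_v$.

Let $R$ denote effective resistance, and define
$$\omega_f=c_fR(u,w)\quad\text{for }f=uw,\qquad\qquad \kappa_a=1-\frac12\sum_{f\ni a}\omega_f .$$
By Kirchhoff's theorem [19], $\omega_f$ is the probability that $f$ belongs to a spanning tree drawn with probability proportional to the product of its conductances. The vector $\kappa$ is the resistance curvature [11]. Its entries may be negative.

**Lemma 1.** *For every edge $f$ and every node $v$ of $N$,*
$$\sum_a\kappa_a\Pr\nolimits_a[f\in A_v]=\frac{\omega_f}{2}.$$

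*Proof.* Let $L$ be the weighted Laplacian. Let $\Gamma$ be the inverse of $L$ with row and column $v$ removed, extended by zeros at $v$. We use the following standard facts [19]:

- $\Gamma$ is symmetric, and $c(u)\Gamma(a,u)$ is the expected number of visits to $u$ before $\tau_v$, starting from $a$.
- $\Gamma(a,u)=\Pr_a[\tau_u<\tau_v]\,\Gamma(u,u)$.
- $R(u,w)=\Gamma(u,u)+\Gamma(w,w)-2\Gamma(u,w)$.

Put $\rho_a=\Gamma(a,a)$, so that $R(a,b)=2(\Gamma(a,a)-\Gamma(b,a))-(\rho_a-\rho_b)$. For $a\ne v$, multiply by $c_f$ and sum over the edges $f=ab$ at $a$. This gives
$$\sum_{f\ni a}\omega_f=2-(L\rho)_a,$$
and hence $\kappa_a=(L\rho)_a/2$. Since $\rho_v=0$, applying $\Gamma$ yields
$$\sum_a\kappa_a\Gamma(a,u)=\tfrac12\Gamma(u,u)\qquad\text{for all }u. \tag{2}$$
Dividing by $\Gamma(u,u)$, we also get
$$\sum_a\kappa_a\Pr\nolimits_a[\tau_u<\tau_v]=\tfrac12\qquad\text{for }u\ne v. \tag{3}$$

Now let $f=uw$. Count the steps from $u$ along $f$ that begin before time $\min(\tau_v,\tau_w)$. There is at most one such step. There is one exactly when $w$ is first entered along $f$ and $\tau_w\le\tau_v$. The expected count is $c_f/c(u)$ times the expected number of visits to $u$ before $\min(\tau_v,\tau_w)$. By the strong Markov property at $\tau_w$,
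$$\Pr\nolimits_a[w\text{ is first entered along }f,\ \tau_w\le\tau_v]
=c_f\big(\Gamma(a,u)-\Pr\nolimits_a[\tau_w<\tau_v]\,\Gamma(w,u)\big). \tag{4}$$

Multiply (4) by $\kappa_a$ and sum over $a$. By (2) and (3), the result is
$$\tfrac12c_f\big(\Gamma(u,u)-\Gamma(w,u)\big).$$
This includes the case $v\in\{u,w\}$, in which $\Gamma(w,u)=0$. Finally, $f\in A_v$ is the disjoint union of the event in (4) and the same event with $u$ and $w$ exchanged. Their contributions add up to $c_fR(u,w)/2$. ∎

### 4.2 From the Map to an Electrical Network

To use Lemma 1, we need a network whose curvature approximates the distribution of the truck's first destination. The next lemma is a form of the parsimonious property [13].

**Lemma 2.** *In polynomial time one can compute a loopless multigraph $H$ on $D^+=D\cup\{r\}$, rational weights $x_f>0$, and for each edge $f$ a path $Q_f$ in $G$ joining its ends, such that:*

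*(i) $\sum_{f:\,e\in Q_f}x_f\le C(e)/\lambda$ for all $e\in E$;*

*(ii) $x(\delta_H(\{v\}))=1$ for all $v\in D^+$;*

*(iii) $x(\delta_H(X))\ge1$ for all $\emptyset\neq X\subsetneq D^+$.*

*Proof.* *Splitting off* two edges $zu,zw$ replaces them by an edge $uw$, which is discarded if it is a loop. Lovász [18] proved that if all degrees of a multigraph are even, then at every non-isolated node $z$ some pair can be split off without changing the edge-connectivity between any two nodes other than $z$.

Replace each $e\in E$ by $2C(e)$ parallel copies. All degrees are even, and any two nodes of $D^+$ are $2\lambda$-edge-connected. Split off at the nodes outside $D^+$ until they are isolated, and delete them.

Next, while some $z\in D^+$ has degree greater than $2\lambda$, split off a pair at $z$. Its degree remains at least $2\lambda$. Every cut other than the one around $z$ separates two nodes different from $z$, so it also keeps at least $2\lambda$ edges. The process ends with all degrees equal to $2\lambda$.

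Each remaining edge represents a walk in $G$, and together these walks use $e$ at most $2C(e)$ times. Shorten the walks to paths and give each weight $1/(2\lambda)$. This proves existence.

For the computation, use a linear program with one variable for each pair of nodes in $D^+$, together with a flow of that value between the pair in $G$. Impose (ii), (iii), and a total load of at most $C(e)/\lambda$ on each edge. We have just shown that this program is feasible. Constraints (iii) can be separated by minimum cuts, so it can be solved in polynomial time [14]. Decompose the flows into polynomially many paths, and create one edge of $H$ for each path. ∎

Let $N=H[D]$, and put $y_f=2x_f$ on its edges. For nonempty $X\subseteq D$, properties (ii) and (iii) give
$$\sum_{f\text{ inside }X}y_f=|X|-x(\delta_H(X))\le|X|-1.$$
Equality holds for $X=D$, because $\delta_H(D)=\delta_H(\{r\})$. Together with $y\geq 0$, these are the constraints of the spanning tree polytope [12]. Thus $y$ is a convex combination of spanning trees of $N$. In particular, $N$ is connected.

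Let $\pi_a$ be the total $x$-weight of the edges between $r$ and $a$. By (ii), $\pi$ is a probability distribution on $D$, and
$$\pi_a=1-\frac12\sum_{f\in E(N):\,f\ni a}y_f . \tag{5}$$
So if $\omega=y$, the curvature is exactly $\pi$. The next lemma achieves this to any precision. It is a known type of maximum-entropy computation [4, 21], and we include a proof because we need logarithmic dependence on the error.

**Lemma 3.** *Given a rational $\varepsilon\in(0,1)$, one can compute positive rational conductances on $N$ with $\|\omega-y\|_1\le\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Let $m$ be the number of edges of $N$. There is nothing to prove if $m=0$. With $J$ ranging over spanning trees, define
$$\Phi(\theta)=\ln\sum_J e^{\theta(J)}-y\cdot\theta .$$
This function is convex, and it is nonnegative because $y$ is a convex combination of trees. Its gradient is $\omega-y$ for the conductances $c_f=e^{\theta_f}$. Its Hessian is the covariance matrix of a $0/1$ vector, so it has operator norm at most $m$.

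Sort the coordinates so that $\theta_1\ge\dots\ge\theta_m$. For $i<m$, let $g_i=\theta_i-\theta_{i+1}$, let $S_i$ be the first $i$ edges, and let $k_i$ be the size of a largest forest in $S_i$. Since $y$ has the same coordinate sum as every tree,
$$\Phi(\theta)=\sum_i g_i\big(k_i-y(S_i)\big)+\ln\sum_J\exp\Big(-\sum_i g_i\big(k_i-|J\cap S_i|\big)\Big).$$
The numbers $k_i-y(S_i)$ are nonnegative, and the numbers $k_i-|J\cap S_i|$ are nonnegative integers. The greedy tree contributes $1$ to the sum over $J$.

Put $\eta=(\varepsilon/(4m))^2$ and $K=m+\lceil\log_2(1/\eta)\rceil$, and replace each $g_i$ by $\min(g_i,K)$. The first sum does not increase. Any term in the sum over $J$ that changes is at most $e^{-K}$ afterwards. Hence $\Phi$ increases by at most $2^me^{-K}\le\eta$. Adding a constant to all coordinates does not change $\Phi$, so its minimum over $[0,mK]^m$ is at most $\inf\Phi+\eta$.

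On this box, the matrix-tree theorem evaluates $\Phi$ to polynomially many bits in polynomial time. The ellipsoid method [14] therefore finds $\theta$ with $\Phi(\theta)\le\inf\Phi+2\eta$. By the Hessian bound,
$$\|\nabla\Phi(\theta)\|_2^2\le2m\big(\Phi(\theta)-\inf\Phi\big)\le4m\eta,$$
and so $\|\nabla\Phi(\theta)\|_1\le\varepsilon/2$. Choose rational $c_f$ with $|\ln c_f-\theta_f|\le\varepsilon/(2m^2)$. By the Hessian bound again, this changes the gradient by at most $\varepsilon/2$ in $\ell_1$ norm. ∎

### 4.3 A Substitute for Best Responses

Blue's best response in a depot game is hard even for $B=1$. If Red interdicts $e$ with probability $p_e$ and supplies are ample, Blue must minimize a weighted sum of the quantities $p(E_v(\sigma))$. This is the NP-hard expanding search problem [5]. We only need a response that is as good as (1) promises.

For penalties $q(e,v)\ge0$, write $q(\sigma)=\sum_{v\in D}\sum_{e\in E_v(\sigma)}q(e,v)$.

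**Lemma 4.** *Given rational penalties $q\geq 0$, one can find in deterministic polynomial time a tour $\sigma$ with*
$$q(\sigma)\le\beta:=\frac1\lambda\sum_{e,v}C(e)\,q(e,v).$$

*Proof.* Scale $q$ to be integral. Define penalties on $H$ by $q'(f,v)=\sum_{e\in Q_f}q(e,v)$. Apply Lemma 3 with
$$\varepsilon=\frac{1}{4\lambda\big(1+\sum_{f,v}q'(f,v)\big)}.$$
By (5), $\|\pi-\kappa\|_1\le\|\omega-y\|_1\le\varepsilon$.

Generate a random tour $\varphi$ of $H$ as follows.

1. Choose one edge $f=ra$ at the depot with probability $x_f$.
2. Run the random walk on $N$ from $a$ until it has visited all of $D$.
3. List $f$, followed by the first-entrance edges of the walk in order.

An edge $f$ at the depot belongs to $E_v(\varphi)$ with probability $x_f$. For an edge of $N$, Lemma 1 gives
$$\Pr[f\in E_v(\varphi)]=\sum_a\pi_a\Pr\nolimits_a[f\in A_v]\le\frac{\omega_f}{2}+\varepsilon\le x_f+2\varepsilon .$$
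By Lemma 2(i),
$$\mathbb E\,q'(\varphi)\le\sum_{f,v}(x_f+2\varepsilon)\,q'(f,v)\le\beta+\frac1{2\lambda}. \tag{6}$$

We derandomize by conditional expectations. Suppose that a nonempty prefix of $\varphi$ is fixed. Let $X\subseteq D$ be the set of demand nodes it has reached, and let $a$ be the last of them. The continuation is governed by a fresh walk from $a$.

The next edge of $\varphi$ is the edge by which this walk exits $X$, and its distribution is found by solving a rational linear system. For $v\in X$, the exposure is already determined. For $v\notin X$, it consists of the prefix and the edges that first enter nodes $w\notin X$ with $\tau_w\le\tau_v$. Their probabilities are given by (4).

All the conditional expectations can therefore be computed exactly in polynomial time. Starting with the depot edge, always choose an edge of positive conditional probability that minimizes the conditional expectation. We obtain $\varphi$ with $q'(\varphi)\le\beta+1/(2\lambda)$. Both $q'(\varphi)$ and $\beta$ are integer multiples of $1/\lambda$, so $q'(\varphi)\le\beta$.

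Finally, drive $\varphi$ as in Section 3.1, replacing each crossing of $f$ by the path $Q_f$. Let $\sigma$ consist of the first-entrance edges of this walk in $G$. Then
$$E_v(\sigma)\subseteq\bigcup_{f\in E_v(\varphi)}Q_f\qquad\text{for all }v\in D,$$
and hence $q(\sigma)\le q'(\varphi)\le\beta$. ∎

### 4.4 Exact Solutions Using Strategy Generation

*Proof of Theorem 1.* Consider the following linear program, with one variable for each tour:
$$\max\ \sum_\sigma z_\sigma\quad\text{subject to}\quad z\ge0,\qquad\sum_{\sigma:\,e\in E_v(\sigma)}z_\sigma\le C(e)\quad\forall e\in E,\ v\in D. \tag{P}$$
Its dual minimizes $\sum_{e,v}C(e)q(e,v)$ subject to $q\ge0$ and $q(\sigma)\ge1$ for every tour.

Choose $v$ with $\lambda(v)=\lambda$ and a minimum cut between $r$ and $v$. Every $E_v(\sigma)$ meets this cut. Summing the corresponding constraints shows that (P) has value at most $\lambda$. This proves that $\lambda$ cannot be increased in (1).

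Let $t=|E||D|$ and $\gamma=1/(2\cdot t!)$, and consider the system
$$q\ge0,\qquad\sum_{e,v}C(e)q(e,v)\le\lambda-\gamma,\qquad q(\sigma)\ge1\quad\text{for all tours }\sigma. \tag{7}$$
If a rational $q$ satisfies the first two conditions, Lemma 4 finds a tour with $q(\sigma)<1$. Thus (7) is infeasible and has a polynomial-time separation oracle.

As in [8], run the ellipsoid method with this oracle. In polynomial time it produces a set $\Sigma$ of tours such that (7) is already infeasible when restricted to $\sigma\in\Sigma$ [14]. By duality, (P) restricted to $\Sigma$ has value in $(\lambda-\gamma,\lambda]$.

The restricted program has a $0/1$ matrix with $t$ rows and an integral right-hand side. By Cramer's rule, its value is a rational number with denominator at most $t!$. Since $\lambda$ is an integer, the value equals $\lambda$. Compute a basic optimal solution $z$. It has at most $t$ nonzero entries, and $\mu=z/\lambda$ satisfies (1). ∎

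## 5 Evaluation of the Guarantee

### 5.1 Robustness and Overlap

**Price of Robustness.** Černý et al. measure what Blue loses by planning for the wrong budget. In cases (a) and (b) of Theorem 2, this loss can be avoided entirely. The same $\mu$ is optimal for $B=0,\dots,\lambda$, and for larger budgets every strategy has guarantee zero.

**Comparison with Overlap Minimization.** The min-overlap heuristic of [9] controls how often an edge is used at all. Such control cannot prove Theorem 1. Take a $\lambda$-regular $\lambda$-edge-connected map with unit costs and $D=V\setminus\{r\}$. Every tour uses $n-1$ of the $\lambda n/2$ edges, so under any distribution some edge is used with probability at least $(2/\lambda)(1-1/n)$.

For even $\lambda$, there are $\lambda/2$ edge-disjoint spanning trees [20, 22], which give $\lambda/2$ tours with no shared edge. With budget $\lambda/2$, Red stops each of them at its first edge. At the same budget, $\mu$ keeps half of the uncontested utility.

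### 5.2 Two Strengthenings That Fail

**Proposition 1.** *There is a four-node map with unit costs on which no random tour satisfies $\Pr[e\in E_v]\le1/\lambda(v)$ for all $e\in E$ and $v\in D$.*

*Proof.* Let $D=\{a,b,z\}$. Join $r$ to each of $a,b$ by three parallel edges, join $z$ to each of $a,b$ by two, and add one edge $h=ab$. Then $\lambda(a)=\lambda(b)=6$ and $\lambda(z)=4$.

Suppose that the bounds hold. The set $E_b$ meets each of the six-edge cuts $\delta(\{b\})$ and $\delta(\{b,z\})$, and the expected size of each intersection is at most $1$. So it almost surely contains exactly one edge of each cut, and $\Pr[h\in E_b]=1/6$.

The edge $h$ lies in both cuts. Hence, when $h\in E_b$, it is the edge that reaches $b$, and no edge at $z$ has been used yet. In that event $h\in E_z$. Symmetrically, with probability $1/6$ the edge $h$ reaches $a$ and belongs to $E_z$. The two events are disjoint, so $\Pr[h\in E_z]\ge1/3>1/4$. ∎

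**Proposition 2.** *Let $G$ be cubic and 3-edge-connected with $n\ge6$, and let $D=V\setminus\{r\}$. No three tours have pairwise disjoint exposures at every $v\in D$. Hence, for any three fixed tours, two interdictions keep all of them from reaching some node.*

*Proof.* Write $n=2k+2$ with $k\ge2$, so that $|D|=2k+1$ and $|E|=3k+3$. Suppose that $\sigma_1,\sigma_2,\sigma_3$ are such tours. Each has $\sum_v|E_v(\sigma_i)|=(2k+1)(k+1)$, and these three sums add up to $|D||E|$. So for every $v$, the three exposures partition $E$. An edge belongs to at most two of the tours, since it cannot reach the same endpoint in two of them.

Let $X_i$ be the first $k$ nodes of $D$ reached by $\sigma_i$, and let $Z_i$ be the last $k$. The $(k+2)$-th edge of $\sigma_i$ lies in $E_v(\sigma_i)$ exactly for $v\in Z_i$. It therefore belongs to exactly one other tour $\sigma_{j(i)}$, where it lies in the exposures of exactly the nodes outside $Z_i$. Thus $X_{j(i)}=Z_i$, which is disjoint from $X_i$.

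By the same argument, the $(k+1)$-th edge of each tour is the $(k+2)$-th edge of another, so $j$ is onto. It has no fixed point, so it is a 3-cycle. Then $X_1,X_2,X_3$ are pairwise disjoint, and $3k\le2k+1$ contradicts $k\ge2$.

For the last claim, choose $v$ at which two exposures share an edge. Red interdicts that edge and one edge of the third exposure. ∎

## 6 Conclusion

On undirected maps, the minimum cut exactly determines the best uniform bound on the exposure of a random delivery tour, just as it does for a single route. For depot games this gives one strategy, computable in polynomial time, with a guarantee against every budget. It is an exact equilibrium strategy under the conditions of Theorem 2(a) and (b). It remains open how short the horizon can be made without weakening (1), and what the exact guarantee is for a coordinated fleet of several trucks.
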